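# PRESCRIBING THE PARAMETERS FOR WHICH A REGULARIZED NEWTON DYNAMIC CONVERGES STRONGLY

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a maximal monotone operator $A$ on $\ell^2(\mathbb N)$ which has a zero, we study how the strong convergence of the Regularized Newton dynamic
$$v(t)\in A(x(t)),\qquad \lambda(t)\dot x(t)+\dot v(t)+v(t)=0$$
depends on $\lambda(\cdot)$. When $\lambda(t)=(1+t)^{-p}$, the set of exponents for which all trajectories converge strongly is a $G_\delta$ subset of $[0,+\infty[$, and we show that every $G_\delta$ subset occurs. For instance, there is a Lipschitz continuous monotone operator whose trajectories all converge strongly if and only if $p$ is irrational. For the parameters given by $\dot\lambda/\lambda=-1+(1+t)^{-p}$, $\lambda(0)=1$, $0\le p\le1$, every $G_\delta$ subset of $[0,1]$ occurs with the gradient of a $\mathcal C^{1,1}$ convex function. By contrast, if $A$ is a subdifferential, $\lambda$ is bounded and $\liminf\dot\lambda/\lambda>-1$, all trajectories converge strongly exactly when those of the steepest descent do. Finally, for fixed Cauchy data, the sets of constant parameters which give strong convergence are exactly the closed subsets of $]0,+\infty[$.

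**Key-words.** maximal monotone operators, regularized Newton dynamic, Levenberg-Marquardt parameter, weak versus strong convergence, Yosida approximation.

**AMS subject classification.** 34G25, 47H05, 47J35, 49M15, 90C25.

## 1. INTRODUCTION

Let $A$ be a maximal monotone operator on a real Hilbert space $\mathcal H$. We always assume that $S=A^{-1}(0)$ is nonempty. To approach a point of $S$, Attouch and Svaiter [2] proposed the Regularized Newton dynamic
$$\text{(RN)}\qquad\begin{cases}v(t)\in A(x(t)),\\ \lambda(t)\dot x(t)+\dot v(t)+v(t)=0,\end{cases}$$
where $\lambda(\cdot)$ is positive and locally absolutely continuous. They proved that $x(t)$ converges weakly to a point of $S$ when
$$\sup_{t\ge0}\lambda(t)<+\infty\quad\text{and}\quad\liminf_{t\to+\infty}\frac{\dot\lambda(t)}{\lambda(t)}>-1.\tag{1}$$

Strong convergence was examined by Attouch and Baillon [1]. From Baillon's counterexample for the steepest descent [3], they obtained a convex function for which (RN) has a trajectory that does not converge strongly, for each sufficiently large constant $\lambda$. They also showed that strong convergence, known from [2] for $\lambda(t)=e^{-t}$, persists when $e^t\lambda(t)$ increases to $1$. They asked what happens for other vanishing parameters [1, Remark 3.5].

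These results suggest that, for a given operator, a faster decay of $\lambda$ should favor strong convergence. The perturbation argument of [1, Proposition 3.3] also suggests that a failure of strong convergence should survive a small change of the parameter. We show that both expectations are false. Consider the families
$$\text{(P)}\qquad\lambda_p(t)=(1+t)^{-p},\qquad p\in\mathcal I=[0,+\infty[,$$
$$\text{(E)}\qquad\lambda_p(t)=\exp\Big(-t+\int_0^t\frac{dr}{(1+r)^p}\Big),\qquad p\in\mathcal I=[0,1].$$
The members of (P) satisfy (1). The family (E) runs from the constant $1$ to $(1+t)e^{-t}$. Given a family, let $\Sigma(A)$ be the set of indices for which $x(t)$ converges strongly along every trajectory. Let $\Sigma(A;x_0,v_0)$ be the corresponding set for the single trajectory with Cauchy data $(x_0,v_0)$. We determine all the sets which arise in this way in $\ell^2(\mathbb N)$.

a) For (P) and for (E), the sets $\Sigma(A)$ are exactly the $G_\delta$ subsets of $\mathcal I$, that is, the countable intersections of open sets. The same holds for $\Sigma(A;x_0,v_0)$. Each such set is obtained with a Lipschitz continuous operator having a unique zero, which for (E) is the gradient of a convex function. This is our main result (Theorem 3.7). Thus $\Sigma(A)$ can be a point, a Cantor set, or the set of irrational exponents, but it cannot be the set of rational exponents.

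b) If $A=\partial\Phi$ and (1) holds, all trajectories of (RN) converge strongly if and only if all steepest descent trajectories do (Theorem 4.2). So gradients cannot replace monotone operators in a) for the family (P).

c) For the family of constant parameters, $\Sigma(A)$ is either empty or equal to $]0,+\infty[$ (Proposition 4.1). The sets $\Sigma(A;x_0,v_0)$ are exactly the closed subsets of $]0,+\infty[$ (Theorem 4.4).

The earlier results closest to ours carry a convergence property, or its failure, from one dynamic to another. See [12], [8], the survey [13], and [1]. The proofs of Proposition 4.1 and Theorem 4.2 follow this tradition, and use an inequality from Baillon's thesis which is reproduced in [1, Lemma 3.2]. For a) we need instead one operator which separates a continuum of dynamics.

The construction uses two known ideas. The first is that many successive projections can turn a vector through a right angle with little loss of norm, as in Hundal's example [9] (see also [4], and [5] for counterexamples built from nested convex sets). The second is the use of the Zeno effect in the interaction-free measurement of Kwiat et al. [10]: repeated weak tests separate an absorbed state from a transmitted one while almost preserving both. Here the tests are finite-dimensional operators which transmit or absorb a component according to the value of $p$.

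## 2. THE DYNAMIC AND ITS PARAMETER

We write $J^A_\mu=(I+\mu A)^{-1}$ and $A_\mu=\frac1\mu(I-J^A_\mu)$. The projection onto a closed convex set $C$ is $\Pi_C$, and $d(\cdot,C)$ is the distance to $C$. See [6] for the standard properties of these objects.

**2.1. Admissible parameters.** Set $\mu=1/\lambda$ and $\theta=1+\dot\lambda/\lambda$. By [2, Theorem 2.4], for $v_0\in A(x_0)$ there is a unique locally absolutely continuous solution of (RN) with data $(x_0,v_0)$. It is given by $x=J^A_\mu z$ and $v=A_\mu z$, where $z=x+\mu v$ solves
$$\dot z(t)+\theta(t)\big(z(t)-J^A_{\mu(t)}z(t)\big)=0.\tag{2}$$
This equation is globally Lipschitz in $z$, so it can be solved in both directions from any time. Hence the strong convergence of all trajectories is unaffected when $\lambda$ is replaced by $\lambda(t_0+\cdot)$.

Monotonicity gives $\langle\dot x,\dot v\rangle\ge0$ almost everywhere. Together with (RN), this yields
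$$\lambda\|\dot x\|\le\|v\|,\qquad\|\dot v\|\le\|v\|,\qquad\langle v,\dot v\rangle\le0.\tag{3}$$

We call $\lambda$ *admissible* if it is bounded, $\theta>0$ almost everywhere, and $\int_0^\infty\theta=+\infty$. The members of (E) are admissible. A parameter satisfying (1) becomes admissible after a translation of time.

**Lemma 2.1.** Let $\lambda$ be admissible.

i) The distance between two solutions of (2) is nonincreasing. In particular, so are $\|z(t)-\bar x\|$ for $\bar x\in S$, and $d(z(t),S)$.

ii) $z(t)-x(t)\to0$ strongly, and $x(t)$ converges weakly to a point of $S$.

iii) $x(t)$ converges strongly if and only if the *defect* $D(z)=\lim_{t\to\infty}d(z(t),S)$ is zero. In that case $\|z(t)-\lim z\|\le2d(z(t),S)$.

*Proof.* Item i) follows from the monotonicity of $I-J^A_\mu$.

For $\bar x\in S$ we have $\frac12\frac d{dt}\|z-\bar x\|^2\le-\theta\|z-x\|^2$, so $\theta\|z-x\|^2$ is integrable. Set $s=t+\log\lambda$, so that $\dot s=\theta$. By (3), $e^s\|z-x\|=e^t\|v\|$ is nondecreasing. Therefore
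$$\int_t^\infty\theta\|z-x\|^2\ \ge\ \|z(t)-x(t)\|^2\int_t^\infty\dot s(r)e^{2(s(t)-s(r))}dr=\tfrac12\|z(t)-x(t)\|^2 .$$
Thus $z-x\to0$ and $v=\lambda(z-x)\to0$. The weak cluster points of $z$ then belong to $S$, and Opial's lemma [11] gives ii).

Item iii) follows from ii) and the inequality $\|z(t')-z(t)\|\le2d(z(t),S)$ for $t'\ge t$, which is a consequence of i). □

**2.2. A change of time.** For an admissible parameter, set $\tau(t)=\int_0^t\theta\mu$. This is an increasing bijection of $[0,+\infty[$. Define $m$ by $m(\tau(t))=\mu(t)$. In the variable $\tau$, equation (2) becomes
$$z'(\tau)+A_{m(\tau)}z(\tau)=0.\tag{4}$$
We also use (4) for an arbitrary continuous $m>0$. With $x=J^A_mz$, $v=A_mz$ and $\bar x\in S$,
$$\frac12\frac d{d\tau}\|z-\bar x\|^2=-\langle v,x-\bar x\rangle-m\|v\|^2.\tag{5}$$
So the defect is still defined, and the nonnegative functions $\langle v,x-\bar x\rangle$ and $m\|v\|^2$ are integrable.

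**Lemma 2.2.** If $z_1,z_2$ solve (4) with $m=m_1,m_2$, then
$$\frac d{d\tau}\|z_1-z_2\|^2\le\frac{(m_1-m_2)^2}{2m_2}\|z_1'\|^2.$$
This also holds with $m_1=0$, when $-z_1'\in Az_1$.

*Proof.* Set $v_i=-z_i'$. Since $v_i\in A(z_i-m_iv_i)$, half the left-hand side is at most
$$-\langle v_1-v_2,m_1v_1-m_2v_2\rangle\le-m_1\|v_1\|^2+(m_1+m_2)\|v_1\|\|v_2\|-m_2\|v_2\|^2.$$
Maximize with respect to $\|v_2\|$. □

The case $m_1=0$ is Baillon's inequality [1, (16)].

**2.3. Adding a slow operator.** We say that a maximal monotone operator $B$ *preserves* a closed convex set $C$ if $J^B_\mu(C)\subset C$ for all $\mu>0$.

**Lemma 2.3.** Let $\lambda$ be admissible and $0\in A(0)$. Let $B:\mathcal H\to\mathcal H$ be monotone and Lipschitz continuous, with $B(0)=0$.

i) If $z$ and $\tilde z$ solve (2) for $A$ and $A+B$ respectively, then for $t\ge t_0$
$$\|\tilde z(t)-z(t)\|\le\|\tilde z(t_0)-z(t_0)\|+\tau(t)\operatorname{Lip}(B)\|z(t_0)\|.$$

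ii) Suppose that $B$ preserves $C\subset A^{-1}(0)$. A solution of (2) for $B$ which is in $C$ at time $t_0$ stays in $C$, and solves (2) for $A+B$ from then on.

*Proof.* i) If $x=J^A_\mu z$, then $\|x\|\le\|z\|$ and $x=J_\mu^{A+B}(z+\mu Bx)$. So $z(\cdot)$ solves the equation for $A+B$ up to an error of norm at most $\theta\mu\operatorname{Lip}(B)\|z(t_0)\|$. Use the monotonicity of $I-J_\mu^{A+B}$ and integrate.

ii) With $y=\Pi_Cz$ and $J=J^B_\mu$, we have $\langle z-Jz,z-y\rangle\ge\langle y-Jy,z-y\rangle\ge0$. Hence $d(z(t),C)$ is nonincreasing. Moreover $J^{A+B}_\mu=J_\mu^B$ on $C$. □

The basic example is $B=\epsilon(I-\Pi_C)=\nabla\big(\frac\epsilon2d(\cdot,C)^2\big)$. Its resolvents move each point along the segment joining it to its projection on $C$. So $B$ preserves every closed convex set containing $C$, and the solution of (4) with $z(\sigma)=y$ is
$$z(\tau)=\Pi_Cy+\exp\Big(-\int_\sigma^\tau\frac{\epsilon}{1+\epsilon m}\Big)(y-\Pi_Cy).\tag{6}$$
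For an admissible parameter, it tends to $\Pi_Cy$.

## 3. A SITUATION WHERE THE EXPONENTS OF STRONG CONVERGENCE ARE PRESCRIBED

Fix one of the families (P), (E). For (P), we translate time by $p$ and work with the admissible parameter $(1+p+t)^{-p}$. We undo this translation in the proof of Theorem 3.7. The associated functions are denoted by $\theta_p,\mu_p,\tau_p,m_p$, and $U^A_p(t)z$ is the solution of (2) with initial value $z$. By Gronwall's lemma, it depends continuously on $(p,z)$.

**3.1. Finite-dimensional blocks.** A *block* on a Euclidean space $E$ is a monotone, Lipschitz continuous, positively homogeneous map $B:E\to E$. **For the family (E), we also require each block to be the gradient of a convex function.** Sums of blocks are blocks. We extend a block to any larger space as $B\circ\Pi_E$. The additional coordinates are then constant along trajectories.

By Lemma 2.1, the limit $L^B_pz=\lim_{t\to\infty}U^B_p(t)z$ exists and is a zero of $B$. The map $L^B_p$ is nonexpansive and positively homogeneous. Apply Dini's theorem to $d(U_p^B(t)z,B^{-1}(0))$ and use Lemma 2.1 iii). For every compact set $P\subset\mathcal I$, this gives
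$$U^B_p(t)z\to L^B_pz\quad\text{uniformly for }p\in P,\ z\in E,\ \|z\|\le1.\tag{7}$$

The next lemma says that a sufficiently small block acts after the others have finished.

**Lemma 3.1.** Let $A$ be a block on $E$ which vanishes on a closed convex cone $C$. Let $P\subset\mathcal I$ be compact and $\eta>0$. There is $\delta>0$ such that every block $B$ on $E$ which preserves $C$ and has $\operatorname{Lip}(B)\le\delta$ satisfies
$$\|L_p^{A+B}z-L_p^Bu\|\le\|L^A_pz-u\|+\eta$$
for all $p\in P$, $z\in E$ and $u\in C$ with $\|z\|,\|u\|\le1$.

*Proof.* Choose $T$ so that the error in (7) for $A$ is at most $\eta/2$. Apply Lemma 2.3 i) to $A$ and to the zero operator:
$$\|U_p^{A+B}(T)z-U^B_p(T)u\|\le\|L_p^Az-u\|+\eta/2+2\delta\tau_p(T).$$
For small $\delta$, the last term is at most $\eta/2$ on $P$. By Lemma 2.3 ii), both curves solve (2) for $A+B$. Their distance therefore does not increase after time $T$. □

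**3.2. Gates.** For subsets of $\mathcal I$, possibly empty, $P'<P''$ means that $p'<p''$ whenever $p'\in P'$ and $p''\in P''$.

**Definition 3.2.** Let $V$ be a Euclidean space. A *gate* of accuracy $\eta$, open on $P'$ and shut on $P''$, is a block $B$ on $V\times\mathbb R$ such that:

i) $\operatorname{Lip}(B)\le\eta$ and $B(0,1)=0$;

ii) $\langle B(\xi,h),(\xi,0)\rangle\ge0$ for all $(\xi,h)$;

iii) for each unit vector $\xi$, the point $L^B_p(\xi,0)$ is within $\eta$ of $(0,1)$ if $p\in P'$, and within $\eta$ of $(0,0)$ if $p\in P''$.

By ii), the resolvents of a gate do not increase $\|\xi\|$.

Given $N\ge2$, set $\phi_j=j\pi/(2N)$ and consider the decreasing sequence of convex cones
$$D_j=\{(\xi,h):h\ge0,\ \|\xi\|\sin\phi_j\le h\cos\phi_j\},\qquad0\le j\le N.$$
The last one is the ray $\{0\}\times\mathbb R_+$. Starting from $(\xi,0)$, each successive projection turns the point through the angle $\pi/(2N)$. Hence
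$$\Pi_{D_N}\cdots\Pi_{D_1}(\xi,0)=\big(0,\cos^N(\tfrac\pi{2N})\|\xi\|\big),\qquad\text{and}\quad\cos^N(\tfrac\pi{2N})\to1\ \text{ as }N\to\infty.\tag{8}$$
We use the gradient blocks
$$B=\sum_{j=1}^N\epsilon_j(I-\Pi_{D_j}),\qquad\epsilon_j>0.\tag{9}$$
They commute with the orthogonal transformations of $V$. Since $\langle Bx,x\rangle=\sum\epsilon_jd(x,D_j)^2$, their zero set is $D_N$.

For $j\ge1$, the sections of $D_j$ at constant height are balls centered at the origin. So the $V$-component of $B(\xi,h)$ is a nonnegative multiple of $\xi$. In particular, ii) holds, and the resolvents of (9) multiply $\xi$ by a factor in $[0,1]$.

**Lemma 3.3.** For every $V$, every compact $P\subset\mathcal I$ and every $\eta>0$, there is a gate of the form (9), of accuracy $\eta$, which is open on $P$.

*Proof.* Take $N$ large and $\epsilon_1$ small. Choose $\epsilon_2,\dots,\epsilon_N$ successively by Lemma 3.1. At step $j$, use $C=D_{j-1}$ and $u=\Pi_{D_{j-1}}\cdots\Pi_{D_1}z$. By (6), $L^B_p$ can thus be made arbitrarily close to $\Pi_{D_N}\cdots\Pi_{D_1}$ on the unit ball, uniformly on $P$. Conclude by (8). □

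The next lemma is where the form of the two families matters.

**Lemma 3.4.** Let $P'<P''$ be compact subsets of $\mathcal I$. For every $\eta>0$, there is a gate on $\mathbb R^2\times\mathbb R$ of accuracy $\eta$ which is open on $P'$ and shut on $P''$.

*Proof.* If $P''$ is empty, use Lemma 3.3. If $P'$ is empty, use $\eta(I-\Pi_{\{0\}\times\mathbb R_+})$. Suppose that both are nonempty. It suffices to obtain the accuracy $3\eta$.

In each case $B$ depends on an integer $n\to\infty$, and $z(\cdot)$ is its trajectory from $z_0=(\xi,0)$, where $\|\xi\|=1$. The constants $M$ are independent of $n$, $p\in P'\cup P''$ and $\xi$.

**a) The family (P).** We add a rotation, which the Yosida approximation damps at a rate depending on $p$.

Set $q=p/(1+p)$. For bounded $p$, the functions $\theta_p$, $\mu_p$ and $1+\tau_p$ are uniformly comparable to $1$, $(1+t)^p$ and $(1+t)^{1+p}$. Therefore
$$M^{-1}(1+\tau)^q\le m_p(\tau)\le M(1+\tau)^q.$$
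Choose $c$ with $\max_{P'}q<c<\min_{P''}q$.

Take a gate from Lemma 3.3, of accuracy $\eta$ and open on $\{0\}$. Let $G$ be its Yosida approximation of index $1$. Then $G$ is a $1$-Lipschitz block which commutes with rotations of $\xi$, vanishes at $(0,1)$, and satisfies Definition 3.2 ii). Since $\lambda_0\equiv1$, the solution of $y'+Gy=0$, $y(0)=z_0$, satisfies $\|y(T)-(0,1)\|\le2\eta$ for some $T$. By symmetry, $T$ does not depend on $\xi$. Set
$$R(\xi_1,\xi_2,h)=(-\xi_2,\xi_1,0),\qquad\omega=n^{-(1+c)/2},\qquad B=\omega R+\tfrac1nG.$$
Since $\operatorname{Lip}(B)\le2\omega$, properties i) and ii) hold for large $n$. We check iii) in the time $\tau$.

*Let $p\in P'$.* The curve $u(\tau)=e^{-\omega\tau R}y(\tau/n)$ solves $u'+Bu=0$, and $\|u'\|\le2\omega$. By Lemma 2.2,
$$\|z(nT)-u(nT)\|^2\le2\omega^2\int_0^{nT}m_p\le Mn^{q-c}\to0.$$
So $z(nT)$ is within $2\eta+o(1)$ of the zero $(0,1)$ of $B$. The same is then true of $L_p^Bz_0$.

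*Let $p\in P''$.* In complex notation, the Yosida approximation of $\omega R$ of index $m$ multiplies $\xi$ by $i\omega/(1+im\omega)$. Comparing $B$ with $\omega R$ by Lemma 2.3 i), we get
$$\|L^B_pz_0\|\le\|z(\eta n)\|\le\eta+\exp\Big(-\int_0^{\eta n}\frac{m_p\omega^2}{1+m_p^2\omega^2}\,d\tau\Big).$$
The integrand is at least $\frac12\min(m_p\omega^2,1/m_p)$. Its integral over $[\eta n/2,\eta n]$ is thus at least $M^{-1}\min(n^{q-c},n^{1-q})$, which tends to infinity uniformly on $P''$.

**b) The family (E).** We space the coefficients in (9) so that small exponents perform the $N$ projections one at a time, while large exponents project directly onto $D_N$.

Set $a=\max P'$ and $b=\min P''$, and fix $c\in\,]a,b[$. Fix $N$ with $\cos^N(\pi/2N)\ge1-\eta$. Take $B$ as in (9), with
$$\Delta=n^c,\qquad\epsilon_j=e^{-n-j\Delta}.$$
Properties i) and ii) hold for large $n$. We drop the index $p$, so that $\theta=(1+t)^{-p}$, $\dot\mu=(1-\theta)\mu$ and $\mu(0)=1$.

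*Let $p\in P'$.* Since $\theta$ is nonincreasing and $\dot\mu\le\mu$, we have $\tau\ge\theta(\mu-1)$. If $\theta(t)<1/4$, then $\theta\le1/2$ on $[t/2,t]$, and so $\log\mu(t)\ge t/4$. In all cases $1/\theta\le4(1+4\log\mu)^a$, whence
$$\mu\le1+4\tau(1+4\log\mu)^a.$$
As $1+4\log\mu\le8\sqrt\mu$, this gives $\mu\le(33\tau)^2$ for $\tau\ge1$. Substituting back,
$$m(\tau)\le Mn^a\tau\qquad\text{for }1\le\tau\le e^{2n}.\tag{10}$$

Set $\sigma_0=0$, and $\sigma_j=e^{\Delta/2}/\epsilon_j$, $z_j=\Pi_{D_j}z_{j-1}$ for $1\le j\le N$. For large $n$ we have $\sigma_N\le e^{2n}$. On $[\sigma_{j-1},\sigma_j]$, consider the curve (6) for $\epsilon_j(I-\Pi_{D_j})$ which starts at $z_{j-1}$. By Lemma 2.3 ii), it is a trajectory for the sum of the first $j$ terms of (9). The sum of the other terms has Lipschitz constant at most $N\epsilon_je^{-\Delta}$. In the time $\tau$, Lemma 2.3 i) gives
$$\|z(\sigma_j)-z_j\|\le\|z(\sigma_{j-1})-z_{j-1}\|+Ne^{-\Delta/2}+\exp\Big(-\int_{\sigma_{j-1}}^{\sigma_j}\frac{d\tau}{\epsilon_j^{-1}+m}\Big).$$
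By (10), the integral over the subinterval $[1/\epsilon_j,\sigma_j]$ is at least $\Delta/(2+2Mn^a)$, which tends to infinity. Thus $z(\sigma_N)\to z_N$ uniformly. Since $z_N$ is a zero of $B$ within $\eta$ of $(0,1)$, the gate is open on $P'$.

*Let $p\in P''$.* We use the time $t$. Define $t_-$ and $t_+$ by $\log\mu(t_-)=n$ and $\log\mu(t_+)=n+(N+1)\Delta$. Since $\theta\le1/2$ for $t\ge2^{1/b}$, we have $n\le t_-\le2^{1/b}+2n$. For large $n$ it follows that
$$\theta\le2n^{-b}\,\dot\mu/\mu\qquad\text{on }[t_-,+\infty[.\tag{11}$$
On $[0,t_-]$, use Lemma 2.3 i) and $\tau(t_-)\le t_-e^n$. On $[t_-,t_+]$, use $\|\dot z\|\le\theta$ and (11). We obtain
$$\|z(t_+)-z_0\|\le Nt_-e^{-\Delta}+2(N+1)n^{c-b}\to0.\tag{12}$$

Set $x=J^B_\mu z$ and $y=\Pi_{D_N}z$. We have $\mu\epsilon_Nd(x,D_N)^2\le\mu\langle Bx,x\rangle=\langle z-x,x\rangle\le1$. Since $By=0$, monotonicity gives $\langle z-x,x-y\rangle\ge0$. Hence
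$$\|x-y\|^2\le\langle z-y,x-y\rangle\le\langle z-y,x-\Pi_{D_N}x\rangle\le(\mu\epsilon_N)^{-1/2}.$$
Let $h$ be the last coordinate of $z$. Where $h>0$ we have $y=(0,h)$, and therefore $\dot h\le\theta(\mu\epsilon_N)^{-1/4}$. The limit of $z$ lies on $D_N$. By (11) and (12),
$$\|L^B_pz_0\|=\lim_{t\to\infty}h(t)\le|h(t_+)|+8n^{-b}e^{-\Delta/4}\to0.\qquad\square$$

**3.3. Removing an interval of exponents.** A gate absorbs the trajectories with large exponents. We now combine gates so as to absorb only those with intermediate exponents.

**Proposition 3.5.** Let $P_1,P_2,P_3\subset\mathcal I$ be compact, with $P_i<P_j$ for $i<j$. Let $A^0$ be a block on $E^0$ whose zero set is a ray $\mathbb R_+e$, $\|e\|=1$, and let $\eta>0$. There exist a Euclidean space $E^1\supset E^0$, a unit vector $e'\in E^1$ orthogonal to $E^0$, and a block $B$ on $E^1$ with $\operatorname{Lip}(B)\le\eta$, such that $A^1=A^0+B$ satisfies:

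i) $A^1e'=0$, and $\langle A^1x,x\rangle>0$ for $x\in E^1\setminus\mathbb R_+e'$;

ii) for $z\in E^0$ with $\|z\|\le1$, setting $\rho_p(z)=\|L_p^{A^0}z\|$,
$$\|L^{A^1}_pz-\rho_p(z)e'\|\le\eta\quad\text{if }p\in P_1\cup P_3,\qquad\|L_p^{A^1}z\|\le\eta\quad\text{if }p\in P_2.$$

*Proof.* A *configuration* $(C;u_1,u_2,u_3)$ consists of a closed convex cone $C$ in a Euclidean space $X$ and three points of $C$ of norm at most $1$. Call it *attainable* if, for every $\varepsilon>0$, there are a Euclidean space $Y\supset X$ and a block $B$ on $E^0\oplus Y$ such that $\operatorname{Lip}(B)\le\varepsilon$, the operator $A^0+B$ vanishes on $C$, and
$$\|L_p^{A^0+B}z-\rho_p(z)u_i\|\le\varepsilon\qquad(i=1,2,3,\ \ p\in P_i,\ \ z\in E^0,\ \|z\|\le1).$$

The configuration $(\mathbb R_+;1,1,1)$ is attainable. Indeed, on $E^0\oplus\mathbb R$, the block $A^0$ vanishes on $\mathbb R_+e\times\mathbb R$. This cone is preserved by the gates of Lemma 3.3 with $V=\mathbb Re$, and Lemma 3.1 applies with $u=\rho_p(z)e$. Our aim is to attain $(\mathbb R_+;1,0,1)$.

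**Step 1: rules.** By the definition, attainability is retained when we:

- apply a linear isometry, or replace $X$ by a subspace containing $C$;
- replace $C$ by a smaller closed convex cone containing the $u_i$;
- pass to a limit in the $u_i$, with $C$ fixed;
- add a coordinate, which gives $(C\times\mathbb R;(u_i,0))$.

Now let $(C;u_i)$ be attainable, and let $(C';u_i')$ be a configuration with $C'\subset C$. Suppose that, for every $\delta>0$, there is a block $B'$ on $X$ with $\operatorname{Lip}(B')\le\delta$ which preserves $C$, vanishes on $C'$, and satisfies $\|L^{B'}_pu_i-u_i'\|\le\delta$ for $p\in P_i$. Then $(C';u_i')$ is attainable, by Lemma 3.1 applied to $A^0+B$ with $u=\rho_p(z)u_i$. This gives three further rules.

*(R1) Projection.* If $C'\subset C$ is a closed convex cone, then $(C';\Pi_{C'}u_i)$ is attainable. Take $B'=\delta(I-\Pi_{C'})$.

*(R2) Transfer.* Let $X=W\times V$ and $u_i=(\zeta_i,\xi_i)$. Suppose that $(\zeta,\xi)\in C$ implies $(\zeta,0)\in C$, and set $C_W=\{\zeta:(\zeta,0)\in C\}$. Then $(C_W\times\mathbb R_+;(\zeta_i,\|\xi_i\|))$ is attainable.

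To see this, add a coordinate and take for $B'$ a gate of Lemma 3.3 on $V\times\mathbb R$, open on $P_1\cup P_2\cup P_3$. Its resolvents fix $\zeta$ and multiply $\xi$ by a factor in $[0,1]$, so it preserves $C\times\mathbb R$. It vanishes on $C_W\times\{0\}\times\mathbb R_+$.

*(R3) Test.* Let $\kappa=(\kappa_1,\kappa_2,\kappa_3)$ be $(1,0,0)$ or $(1,1,0)$. Suppose that
$$C=\mathbb R_+^k\times\{(a,b):|b|\le a\},\qquad u_i=(w_i,a_i,b_i).$$
Then $(\mathbb R_+^{k+2};(w_i,a_i,\kappa_i|b_i|))$ is attainable.

To see this, add a coordinate $b'$, and shrink the cone by requiring $\|(b,b')\|\le a$. Add a further coordinate $h$. Take for $B'$ a gate of Lemma 3.4 in the variables $(b,b',h)$, open on the $P_i$ with $\kappa_i=1$ and shut on the others. It preserves the cone because its resolvents do not increase $\|(b,b')\|$.

**Step 2: separation without loss.** Write $\mathbf u(\phi)=(\cos\phi,\sin\phi)$, and let $\kappa$ be as in (R3). We claim that
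$$\big(\mathbb R_+^{k+1};(w_i,r_i)\big)\text{ attainable}\ \Longrightarrow\ \big(\mathbb R_+^{k+2};(w_i,r_i\mathbf u(\kappa_i\tfrac\pi4))\big)\text{ attainable}.\tag{13}$$
The factor $\mathbb R_+^k$ and the $w_i$ are unchanged throughout, so we omit them. Add a coordinate and shrink the cone to $\mathbb R_+^2$. Fix $N$ and set $\alpha=\pi/(4N)$.

Suppose that we have attained $(\mathbb R_+^2;s_i\mathbf u(\kappa_i\phi))$, where $0\le\phi\le\pi/4-\alpha$. Perform the following operations.

1. Shrink the cone to the sector of angles $[0,\pi/4-\alpha]$, and rotate by $\pi/4+\alpha$. The cone becomes the sector of angles $[\pi/4+\alpha,\pi/2]$.
2. This sector is stable under setting the first coordinate to zero. Apply (R2) to that coordinate, and put the new coordinate in its place. The three points are unchanged, and the cone is again all of $\mathbb R_+^2$.
3. Rotate by $-\pi/4$. The cone is now $\{|b|\le a\}$, and the points are $s_i\mathbf u(\kappa_i\phi+\alpha)$.
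4. Apply (R3). The cone is $\mathbb R_+^2$. The $i$-th point is $s_i\mathbf u(\phi+\alpha)$ if $\kappa_i=1$, and $s_i\cos\alpha\;\mathbf u(0)$ if $\kappa_i=0$.

Start at $\phi=0$ and do this $N$ times. We attain the configuration in (13), except for a factor $\cos^N\alpha$ on the points with $\kappa_i=0$. Letting $N\to\infty$ proves (13).

**Step 3: conclusion.** Suppose that $(\mathbb R_+;1,r,1)$ is attainable. Apply (13) with $\kappa=(1,0,0)$. Then apply it with $\kappa=(1,1,0)$ to the first of the two resulting coordinates. We attain the cone $\mathbb R^3_+$ with the points
$$u_1=\big(\tfrac12,\tfrac12,\tfrac1{\sqrt2}\big),\qquad u_2=r\big(\tfrac1{\sqrt2},\tfrac1{\sqrt2},0\big),\qquad u_3=(1,0,0).$$
Apply (R1) with the cone generated by $u_1$ and $u_3$. These two unit vectors do not move. The projection of $u_2$ is $\frac{r\sqrt2}3(u_1+u_3)$, whose norm is $r\sqrt{2/3}$. By (R2) with $W=\{0\}$, we attain $(\mathbb R_+;1,r\sqrt{2/3},1)$. Iterating and passing to the limit, we attain $(\mathbb R_+;1,0,1)$.

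This gives $E^1$, $e'$ and a block which vanishes at $e'$ and satisfies ii) and the Lipschitz bound with $\eta/2$ in place of $\eta$. Add $\delta(I-\Pi_{\mathbb R_+e'})$ on $E^1$ to obtain i). For small $\delta$, Lemma 3.1 with $C=\mathbb R_+e'$ shows that ii) holds. □

**3.4. The infinite-dimensional operator.**

**Proposition 3.6.** Let $K\subset\mathcal I$ be nonempty and compact, and let $\delta>0$. There is a monotone, positively homogeneous operator $A$ on $\ell^2(\mathbb N)$, with $\operatorname{Lip}(A)\le\delta$ and $A^{-1}(0)=\{0\}$, such that:

i) for some orthonormal sequence $(e_k)_{k\ge0}$ and some times $T_k\to\infty$,
$$\|U^A_p(T_k)e_0-e_k\|\le\tfrac18\qquad(p\in K,\ k\ge1);$$

ii) for $p\in\mathcal I\setminus K$ and every $z$, $U_p^A(t)z\to0$ strongly.

For the family (E), $A$ is the gradient of a convex function.

*Proof.* Choose compact intervals $I_k\subset\mathcal I\setminus K$, possibly empty, such that each point of $\mathcal I\setminus K$ belongs to infinitely many of them. Set $\eta_k=2^{-k-4}$ for $k\ge1$. Start with $E^0=\mathbb Re_0$ and $A^0=\frac\delta2(I-\Pi_{\mathbb R_+e_0})$.

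Given $A^{k-1}$, apply Proposition 3.5 with $P_2=I_k$. Take for $P_1$ and $P_3$ the parts of $K$ below and above $I_k$ (take $P_1=K$, $P_3=\emptyset$ if $I_k=\emptyset$). This gives $E^k$, $e_k\perp E^{k-1}$ and $A^k$, with error at most $\eta_k$. By (7), choose $T_k\ge k$ such that
$$\|U_p^{A^k}(T_k)z-L^{A^k}_pz\|\le\eta_k\qquad(p\in K\cup I_k,\ z\in E^k,\ \|z\|\le1).$$
Set $\Theta_k=\max_{p\in K\cup I_k}\tau_p(T_k)$. At each step we may also require
$$\operatorname{Lip}(A^k-A^{k-1})\le2^{-k-1}\min\big(\delta,\ \eta_1/\Theta_1,\dots,\eta_{k-1}/\Theta_{k-1}\big).$$

Identify the completion of $\bigcup E^k$ with $\ell^2(\mathbb N)$. The $A^k$ converge uniformly on bounded sets to a monotone, positively homogeneous operator $A$ with $\operatorname{Lip}(A)\le\delta$. For (E), their convex potentials, normalized to vanish at $0$, converge to a potential of $A$. Each $A-A^k$ is monotone, and has Lipschitz constant at most $\eta_k/\Theta_k$. By Lemma 2.3 i),
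$$\|U^A_p(T_k)z-L_p^{A^k}z\|\le2\eta_k\qquad(p\in K\cup I_k,\ z\in E^k,\ \|z\|\le1).\tag{14}$$

If $Ax=0$, then $\langle A^kx,x\rangle\le0$, and so $\Pi_{E^k}x\in\mathbb R_+e_k$. Thus $\Pi_{E^{k-1}}x=0$ for every $k$, and $x=0$.

For $p\in K$, induction gives $\|L_p^{A^k}e_0-e_k\|\le\eta_1+\dots+\eta_k\le1/16$. With (14), this proves i).

Let $p\notin K$, and let $z\in\bigcup E^j$ have norm at most $1$. For infinitely many $k$ we have $p\in I_k$ and $z\in E^{k-1}$, and then $\|U_p^A(T_k)z\|\le3\eta_k$. The norm is nonincreasing along the trajectory, so it tends to zero. Homogeneity and nonexpansiveness extend this to every $z$. □

We come to the main result. Its statement refers to the original parameters (P) and (E), without translation of time.

**Theorem 3.7.** Consider the family (P) or (E), and let $\mathcal H=\ell^2(\mathbb N)$. For $F\subset\mathcal I$, the following are equivalent:

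i) $F$ is a $G_\delta$ subset of $\mathcal I$;

ii) $F=\Sigma(A)$ for some maximal monotone operator $A$ which has a zero;

iii) $F=\Sigma(A;x_0,v_0)$ for some such operator and some Cauchy data;

iv) there are a $1$-Lipschitz monotone operator $A:\mathcal H\to\mathcal H$ with $A^{-1}(0)=\{0\}$, and a point $x_0$, such that
$$\Sigma(A)=\Sigma(A;x_0,Ax_0)=F.$$

For the family (E), the operator in iv) can be taken to be the gradient of a convex function.

*Proof.* Let $t_p$ be the translation of time made above: $t_p=p$ for (P), and $t_p=0$ for (E). Clearly iv) implies ii) and iii).

*ii) or iii) implies i).* Let $p\mapsto y_p\in\mathcal H$ be continuous. The set of $p$ for which $U^A_p(\cdot)y_p$ has zero defect is
$$\bigcap_{k\ge1}\ \bigcup_{t\ge0}\ \big\{p:\ d(U_p^A(t)y_p,S)<1/k\big\},$$
which is a $G_\delta$ set. For iii), take for $y_p$ the value of $x+\mu v$ at time $t_p$ along the trajectory with data $(x_0,v_0)$. For ii), note that the defect is a $1$-Lipschitz function of the initial value. So $\Sigma(A)$ is the intersection of the above sets over a countable dense family of constant maps $y_p\equiv y$.

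*i) implies iv).* If $F=\mathcal I$, take $A=I$, for which (6) gives strong convergence. Otherwise write $\mathcal I\setminus F=\bigcup_{n\ge1}K_n$, with each $K_n$ nonempty and compact. Let $A^{(n)}$ and $(e^n_k)_k$ be given by Proposition 3.6 for $K_n$ and
$$\delta_n=\tfrac14\min_{p\in K_n}(1+p)^{-1-p}.$$
On the Hilbert sum of the underlying spaces, set $A=\bigoplus_nA^{(n)}$ and $x_0=(2^{-n}e_0^n)_n$. This operator is monotone and $1$-Lipschitz, and $0$ is its only zero. For (E), it is the gradient of the sum of the potentials. The dynamic acts separately on each component.

Let $p\in F$. Each component of $U_p^A(t)z$ tends to zero with nonincreasing norm. By dominated convergence, $U^A_p(t)z\to0$ for every $z$. Hence $p\in\Sigma(A)$.

Let $p\in K_n$. The $n$-th component of the trajectory from $(x_0,Ax_0)$ is $2^{-n}$ times the trajectory of $A^{(n)}$ from $(e^n_0,A^{(n)}e_0^n)$. Along the latter, (3) gives $\|v\|\le\delta_n$ and $\|\dot x\|\le\mu\delta_n$. Therefore
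$$\|z(t_p)-e^n_0\|\le(1+p)^{1+p}\delta_n\le\tfrac14.$$
By Proposition 3.6 i) and nonexpansiveness, $\|z(t_p+T_k)-e_k^n\|\le3/8$ for all $k\ge1$. Since the $e_k^n$ are orthonormal, $z(t)$ does not converge strongly. By Lemma 2.1, neither does $x(t)$. Thus $F\subset\Sigma(A)\subset\Sigma(A;x_0,Ax_0)\subset F$. □

**Remark 3.8.** a) Take (E) and $F=\{0\}$. By Theorem 4.2 below, we get a $\mathcal C^{1,1}$ convex function for which all steepest descent trajectories converge strongly, as do all trajectories of (RN) under (1). Yet strong convergence fails for each $p\in\,]0,1]$. Bringing the dynamic closer to Newton's method can therefore destroy strong convergence.

b) For $p=1$ in (E), we have $\dot\mu/\mu=1-1/(1+t)$. This parameter satisfies hypothesis (40) of [1, Theorem 4.2], namely $1-M/t\le\dot\mu/\mu\le1$. The other hypothesis of that theorem, (41), therefore cannot be dropped.

## 4. ON THE CASES WHERE THE DEPENDENCE IS MORE RIGID

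**4.1. Comparable parameters.** Say that a continuous function $m>0$ is *good* for $A$ if every solution of (4) has zero defect.

**Proposition 4.1.** If $m_1/m_2$ lies between two positive constants, then $m_1$ is good for $A$ if and only if $m_2$ is. In particular, for constant parameters, $\Sigma(A)$ is empty or equal to $]0,+\infty[$.

*Proof.* Suppose that $m_2$ is good, and let $z_1$ solve (4) with $m_1$. Let $z_2$ solve (4) with $m_2$ and $z_2(\sigma)=z_1(\sigma)$. By Lemma 2.2, for some $M$ independent of $\sigma$,
$$D(z_1)^2\le\sup_{\tau\ge\sigma}\|z_1-z_2\|^2\le M\int_\sigma^\infty m_1\|z_1'\|^2.$$
By (5), the right-hand side tends to zero as $\sigma\to\infty$. The converse follows by symmetry. □

**4.2. Subdifferentials under condition (1).**

**Theorem 4.2.** Let $\Phi$ be a closed convex proper function which has a minimizer, and let $\lambda$ satisfy (1). All trajectories of (RN) for $A=\partial\Phi$ converge strongly if and only if all solutions of $u'+\partial\Phi(u)\ni0$ converge strongly.

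*Proof.* Assume that $\min\Phi=0$. After a translation of time, $\theta\ge c>0$. Then $\dot\mu\le\mu\le\dot\tau/c$, so $m(\tau)\le m(0)+\tau/c$. By Proposition 4.1, we may multiply $m$ by a constant and assume that $m(\tau)\le1+\tau$.

A steepest descent trajectory $u$ converges weakly to a minimizer [7]. As in Lemma 2.1, it converges strongly if and only if its defect is zero. If $u(\sigma)\in\operatorname{dom}\Phi$, then $\frac d{d\tau}\Phi(u)=-\|u'\|^2$ for almost all $\tau>\sigma$, see [6]. Moreover $\frac12\frac d{d\tau}\|u-\bar x\|^2\le-\Phi(u)$ for $\bar x\in S$. Integrating these relations gives
$$\int_\sigma^\infty(1+\tau)\|u'\|^2\le(1+\sigma)\Phi(u(\sigma))+\tfrac12d(u(\sigma),S)^2.\tag{15}$$
For any solution $z$ of (4), Lemma 2.2 gives
$$|D(z)-D(u)|^2\le\|z(\sigma)-u(\sigma)\|^2+\tfrac12\int_\sigma^\infty(1+\tau)\|u'\|^2.\tag{16}$$

Suppose that $m$ is good. Given $u$, take $z(\sigma)=u(\sigma)$ and let $\sigma\to\infty$ in (16). The integral converges by (15), so $D(u)=0$.

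Conversely, suppose that every $u$ has zero defect. Given $z$, set $x=J^A_mz$ and take $u(\sigma)=x(\sigma)$. By (15) and (16),
$$D(z)^2\le\gamma(\sigma)+\tfrac14d(x(\sigma),S)^2,\qquad\text{where }\gamma(\tau)=\|z(\tau)-x(\tau)\|^2+(1+\tau)\Phi(x(\tau)).$$
We have $\gamma/(1+\tau)\le m\|v\|^2+\langle v,x-\bar x\rangle$, which is integrable by (5). So $\gamma(\sigma_k)\to0$ for some sequence $\sigma_k\to\infty$. Along it, $d(x(\sigma_k),S)\to D(z)$. Thus $D(z)^2\le\frac14D(z)^2$, and $D(z)=0$. □

In particular, Baillon's function [3] is a counterexample for every parameter satisfying (1), and the restriction $\lambda>\lambda_0$ in [1, Theorem 3.4] is unnecessary.

**4.3. Constant parameters and fixed Cauchy data.** Here we index constant parameters by $\mu=1/\lambda$, which does not change the class of closed subsets of $]0,+\infty[$. We first confine the failure of strong convergence to a short interval.

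**Lemma 4.3.** Let $0<r<c$. There are a closed convex function $\Phi\ge0$ on $\ell^2(\mathbb N)$, which vanishes exactly at $0$, and Cauchy data with the following property. The trajectory of (RN) converges strongly if $|\mu-c|\ge r$, and does not if $\mu=c$.

*Proof.* Set $b=(4c,2c,2c,c)$. Let $f(\xi)=\xi_1+\dots+\xi_4$ on the box $\prod[0,b_i]$, and $f=+\infty$ elsewhere in $\mathbb R^4$. Take the Cauchy data $(b,w)$, where $w=(1,1,\exp1,\exp1)\in\partial f(b)$. The trajectory is
$$\xi_i(t)=(b_i-\mu t)_+\quad(i=1,2),\qquad\xi_i(t)=\big(b_i-\mu(t-1)_+\big)_+\quad(i=3,4).$$
Indeed, $v_i=1$ while $\xi_i$ moves, and $\dot v_i=-v_i$ while it rests. Set $\ell(\xi)=\xi_1-2\xi_2+\xi_3-2\xi_4-3c+r$. Then $\ell(0)=\ell(b)<0$, and
$$\ell(\xi(t))=r-\min\big(2c,|\mu t-2c|\big)-\min\big(c,|\mu(t-1)_+-c|\big).$$
If this is positive, then $t>1$ and $|\mu-c|\le|\mu t-2c|+|\mu(t-1)-c|<r$. For $\mu=c$ and $t=2$, it equals $r$.

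Set $z^0=(b+cw,0)\in\mathbb R^5$, and choose $M>0$ with $M\ell(0)\le-\|z^0\|$. Define
$$g(\xi,s)=f(\xi)+\tfrac12\big(M\ell(\xi)-s\big)_+^2.$$
The set of minimizers of $g$ is $\{0\}\times[M\ell(0),+\infty[$.

Let $z$ solve (2) for $\partial g$, with $\mu=c$ and $z(0)=z^0$, and write $x=(\xi,s)$. The last coordinate of $z$ has derivative $c(M\ell(\xi)-s)_+\ge0$. If this derivative vanished identically, we would have $s\equiv0$, and $\xi$ would be the above trajectory of $f$ with $\ell(\xi)\le0$ throughout. This is false at $t=2$. Hence $z(t)\to(0,h)$ with $0<h\le\|z^0\|$. Fix $T>0$ such that $\|z(T)-(0,h)\|\le h/8$.

Apply Proposition 3.6 to the family (E), with $K=\{0\}$ and $\delta=h/(8T\|z^0\|)$. Recall that $\lambda_0\equiv1$. We get an operator $\nabla\Psi$ with $\Psi(0)=0$. On $\mathbb R^4\times\ell^2(\mathbb N)$, set
$$\Phi(\xi,y)=g(\xi,\langle y,e_0\rangle)+\tfrac1c\Psi(y),$$
and take the Cauchy data $((b,0),(w,0))$. If $|\mu-c|\ge r$, the trajectory is $(\xi(t),0)$, which converges strongly.

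Let $\mu=c$, and let $\tilde z$ be the corresponding solution of (2) for $\partial\Phi$. Lemma 2.3 i) gives $\|\tilde z(T)-(0,he_0)\|\le h/4$. Since $(0,s)$ minimizes $g$ for $|s|\le h$, we have $J_c^{\partial\Phi}(0,y)=(0,J_1^{\nabla\Psi}y)$ for $\|y\|\le h$. So $t\mapsto(0,hU_0^{\nabla\Psi}(t-T)e_0)$ also solves (2) for $\partial\Phi$ on $[T,+\infty[$. Consequently
$$\|\tilde z(T+T_k)-(0,he_k)\|\le3h/8\qquad(k\ge1),$$
which excludes strong convergence. □

**Theorem 4.4.** Consider the family of constant parameters. For every maximal monotone operator $A$ which has a zero, and all Cauchy data, $\Sigma(A;x_0,v_0)$ is closed in $]0,+\infty[$. Conversely, every closed subset of $]0,+\infty[$ is of this form with $A=\nabla\Phi$, where $\Phi$ is a convex function on $\ell^2(\mathbb N)$ with a unique minimizer and a $1$-Lipschitz gradient.

*Proof.* Let $z_\mu$ solve (4) with $m\equiv\mu$ and $z_\mu(0)=x_0+\mu v_0$. By Lemma 2.2,
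$$|D(z_\mu)-D(z_\nu)|^2\le(\mu-\nu)^2\Big(\|v_0\|^2+\frac1{2\nu}\int_0^\infty\|z_\mu'\|^2\Big).$$
The integral is finite by (5). So the defect is continuous in the parameter, and its zero set is closed.

Conversely, let $F$ be a closed set of values of $\mu$. Set $O=\{1+\mu:\mu>0,\ \mu\notin F\}$, which is open. If $O$ is empty, take $\Phi=\frac12\|\cdot\|^2$. Otherwise, for each $c\in O$, apply Lemma 4.3 with $]c-r,c+r[\,\subset O$. By the first part, the set of $\mu$ for which that example fails to converge strongly is an open neighborhood of $c$. It is contained in $O$.

Countably many of these neighborhoods cover $O$. Let $(\Phi^n,x^n_0,v^n_0)$ be the corresponding examples. Choose $s_n>0$ so small that $x_0=(s_nx_0^n)$ and $v_0=(s_nv_0^n)$ are square summable. On the Hilbert sum, set
$$\widehat\Phi(x)=\sum_ns_n^2\,\Phi^n(x_n/s_n).$$
The trajectory for $\partial\widehat\Phi$ from $(x_0,v_0)$ has as components the previous trajectories multiplied by $s_n$. As in Theorem 3.7, dominated convergence shows that it converges strongly exactly when $\mu\notin O$.

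Finally, let $\Phi$ be the Moreau envelope of $\widehat\Phi$ of index $1$. Its gradient is $1$-Lipschitz, its only minimizer is $0$, and $\nabla\Phi(x_0+v_0)=v_0$. We have $(\nabla\Phi)_\mu=(\partial\widehat\Phi)_{1+\mu}$. So the solution of (4) for $\nabla\Phi$, with parameter $\mu$ and Cauchy data $(x_0+v_0,v_0)$, coincides with the solution for $\partial\widehat\Phi$ with parameter $1+\mu$ and data $(x_0,v_0)$. It converges strongly if and only if $\mu\in F$. □
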